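# A Counting Proof of the Greedy Guarantee for Privacy-Aware Ad Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the problem of choosing k ads for a phone whose exact context is hidden from the server. The main theorem of Götz and Nath says that, for non-negative payments, greedy selection earns at least a (1 − 1/e) fraction of the optimal expected revenue. We prove it, with the sharp factor 1 − (1 − 1/k)^k, from one count. Add each of the k optimal ads separately to the current set. In every context, one of the resulting sets does as well as the optimum, and the other k − 1 do as well as the current set. This gives the classical greedy recurrence directly, without marginal benefits, submodularity, duality, or a reduction to coverage. The bound and the recurrence are known; what we simplify is the derivation.**

## I. Introduction

A phone knows more about its user than she may want to tell an ad server. For example, she may reveal that she is downtown but not whether she is jogging or shopping. In the framework of Götz and Nath [6], the server answers such a coarse report with $k$ ads, and the phone displays the best one for her true context. The server therefore needs a set of ads that serves many contexts at once. Finding the best set is NP-hard, but the main theorem of [6] (Theorem 4.5) shows that a greedy choice earns at least a $1-1/e$ fraction of its revenue.

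**Existing Analyses.** The standard proof [8] has four steps:

1. Verify that the objective is monotone and submodular.
2. Telescope over the optimal ads, bounding the missing revenue by a sum of marginal benefits.
3. Compare the greedy choice with the average term of that sum.
4. Iterate the resulting recurrence.

Most of the work lies in the first two steps, which control how several ads interact when they are added together.

**A Direct Count.** A phone displays only one ad, so this interaction need not be analyzed. In a fixed context, a single optimal ad earns the whole revenue of the optimal set. Of the other $k-1$ optimal ads we need to know only that offering one of them does no harm. This observation replaces the first two steps. We keep the last two.

This note offers the following:

- A self-contained proof of the main theorem of [6], with its sharper bound after every round (Section IV-A).
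- The same count applied to the linear programming relaxation, which recovers a stronger classical bound without duality (Section IV-B).
- A comparison with the shortest earlier arguments, including those over which the saving is small (Section V).

## II. Related Work

**Ad Selection.** Götz and Nath [6] state that a benefit function is submodular, bound the benefit of each round, and finish by induction. We use their model and algorithm but none of their lemmas. Their protocol for private statistics gathering is a separate result that we do not treat.

**Facility Location.** With ads as facilities and contexts as clients, ad selection is the location problem of Cornuéjols, Fisher, and Nemhauser [3]. They proved the factor $1-(1-1/k)^k$ against a Lagrangian upper bound and showed that it is sharp. The theorem is thus originally theirs, and their argument is the closest to ours.

**Submodular Maximization and Coverage.** Nemhauser, Wolsey, and Fisher [8] extended the guarantee to monotone submodular functions. Chakrabarty and Cote [2, Claims 1 and 2] give a compact account of the ingredients of that proof, and also a dual-fitting analysis. Hochbaum and Pathria [7] analyze the maximum coverage case. After rearranging, our Lemma 4.1 is the key inequality of [8] for this objective. Only its derivation differs.

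**Sampling from the Optimum.** Comparing a greedy step with an average element of the optimum is a familiar device; see Young [9], who uses a fractional optimum, and Buchbinder et al. [1]. Lemma 4.1 can also be deduced from the sampling lemma of Feige, Mirrokni, and Vondrák [5], whose proof uses submodularity.

## III. The Framework

### A. The Optimization Goal

Let $\mathcal A$ be a finite set of ads and let $1\le k\le|\mathcal A|$. The server receives a generalized context $\hat c$. All sums over $c$ range over the contexts that generalize to $\hat c$, and context $c$ has weight $\Pr[c]\ge0$. An ad $a$ pays $p_a\ge 0$ per click, so its value in context $c$ is

$$w(a,c)=p_a\cdot\mathsf{CTR}(a|c)\ge0,$$

where $\mathsf{CTR}$ is the click-through rate. The client displays the most valuable ad it receives. Hence the revenue of a set $A$ in context $c$ and its expected revenue are

$$r_c(A)=\max_{a\in A}w(a,c),\qquad R(A)=\sum_c\Pr[c]\,r_c(A),$$

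with $r_c(\emptyset)=0$. In [6], $R(A)$ is written $\mathrm E[\mathsf{Revenue}(A|\hat c)]$. Let $A^*$ maximize $R$ among sets of $k$ ads.

### B. The Greedy Algorithm

**Algorithm 1** Greedy selection of $k$ ads.

```
A_0 ← ∅
for l = 0, ..., k−1 do
  choose any ad a maximizing R(A_l ∪ {a})
  A_{l+1} ← A_l ∪ {a}
return A_k
```

The algorithm in [6] maximizes $R(A_l\cup\{a\})-R(A_l)$, which is the same rule. It does not count rounds that pick an ad already chosen. Such rounds change nothing, so each of its outputs is also a possible output of Algorithm 1. Ties may be broken arbitrarily.

## IV. Analysis of the Algorithm

### A. Approximation Guarantee

We begin with the count.

*Lemma 4.1:* For every set of ads $A$,

$$\sum_{a\in A^*}R(A\cup\{a\})\;\ge\;R(A^*)+(k-1)R(A).$$

*Proof:* Fix a context $c$ and consider the $k$ terms $r_c(A\cup\{a\})$, $a\in A^*$. The term for the ad that the client would display from $A^*$ is at least $r_c(A^*)$. Each of the other $k-1$ terms is at least $r_c(A)$. Multiply by $\Pr[c]$ and sum over $c$. ∎

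This is all that the main theorem needs.

*Theorem 4.2:* For $1\le l\le k$, Algorithm 1 satisfies

$$R(A_l)\ge\bigl(1-(1-1/k)^l\bigr)R(A^*).$$

In particular, $R(A_k)\ge(1-1/e)R(A^*)$.

*Proof:* Let $0\le l<k$. The set $A_{l+1}$ earns at least as much as every $A_l\cup\{a\}$, so Lemma 4.1 gives

$$k\,R(A_{l+1})\;\ge\;R(A^*)+(k-1)R(A_l).\tag{1}$$

Equivalently,

$$R(A^*)-R(A_{l+1})\;\le\;(1-1/k)\bigl(R(A^*)-R(A_l)\bigr).$$

The gap to the optimum starts at $R(A^*)$, so after $l$ rounds it is at most $(1-1/k)^lR(A^*)$. Finally, $1-1/k\le e^{-1/k}$ gives $(1-1/k)^k\le1/e$. ∎

Theorem 4.2 contains both Lemma 4.4 and Theorem 4.5 of [6]. Nothing below is needed for its proof.

### B. Extensions

**Thresholds and Contextual Bids.** The proof never uses the product form of $w(a,c)$. It therefore also covers the variants in [6] where low click-through rates are set to zero or payments depend on the context.

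**Fractional Solutions.** The result of [3] compares Greedy with the linear programming relaxation as well. A *fractional solution* sends an amount $y_a$ of ad $a$ and displays an amount $x_{a,c}$ of it in context $c$, subject to

$$0\le x_{a,c}\le y_a\le 1,\qquad\sum_a y_a=k,\qquad\sum_a x_{a,c}=1\ \text{ for all } c.$$

Its value is $V=\sum_c\Pr[c]\sum_a x_{a,c}\,w(a,c)$. The count again splits $k$ into $1$ and $k-1$.

*Proposition 4.3 (cf. [3]):* For every fractional solution of value $V$, we have $R(A_k)\ge\bigl(1-(1-1/k)^k\bigr)V$.

*Proof:* Fix $c$ and write $y_a=x_{a,c}+(y_a-x_{a,c})$. The second parts are non-negative and sum to $k-1$. Bound $r_c(A_l\cup\{a\})$ from below by $w(a,c)$ on the first part and by $r_c(A_l)$ on the second:

$$\sum_a y_a\,r_c(A_l\cup\{a\})\;\ge\;\sum_a x_{a,c}\,w(a,c)+(k-1)\,r_c(A_l).$$

Multiply by $\Pr[c]$ and sum over $c$. By the greedy rule, the left side is then at most $k\,R(A_{l+1})$. This is (1) with $V$ in place of $R(A^*)$, and the proof ends as before. ∎

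**Tightness.** The count loses nothing in the worst case. Sharpness of the factor is known from [3], and a standard product construction shows it.

*Proposition 4.4:* For every $k$ there are an instance and a way of breaking ties for which $R(A^*)=1$ and $R(A_l)=1-(1-1/k)^l$ for all $1\le l\le k$.

*Proof:* Let $c=(c_0,\dots,c_k)$ be uniform on $\{1,\dots,k\}^{k+1}$, and let all payments be 1. For $1\le j\le k$, create an ad $o_j$ that is clicked exactly when $c_0=j$, and an ad $g_j$ that is clicked exactly when $c_j=1$. The ads $o_1,\dots,o_k$ earn 1, which is optimal.

Suppose $A_l=\{g_1,\dots,g_l\}$ with $l<k$. Any other ad is clicked with probability $1/k$, independently of $c_1,\dots,c_l$. Adding it thus gives revenue $1-(1-1/k)^{l+1}$. All these ads are tied, so Greedy may choose $g_{l+1}$. ∎

## V. Comparison with Other Proofs

Each argument below ends with the recurrence (1). They differ in how they reach it.

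► **Via submodularity [2], [6], [8].** One shows that the marginal benefits of $R$ are non-negative and diminishing. One then orders the optimal ads, telescopes along a chain from $A_l$ to $A_l\cup A^*$, and bounds each increment by a marginal benefit at $A_l$. Lemma 4.1 needs neither the verification nor the chain, and it never adds more than one optimal ad to $A_l$. The longer route does have wider scope, since it covers all monotone submodular objectives.

► **Via coverage [4], [7].** If all values are 0 or 1, the usual pigeonhole argument is as short as ours. The theorem of [6], however, allows real values. One can handle these by slicing each context into value levels and checking that $R$ becomes a weighted coverage function. The count makes this reduction unnecessary.

► **Via duality [3].** One assigns a multiplier $u_c$ to each context, bounds the optimum using the truncated gains $\max\{0,w(a,c)-u_c\}$, and sets $u_c=r_c(A_l)$. One then identifies the weighted sums of these gains with the greedy benefits. Stripped of the language of duality, this too is a context-by-context argument, and its inequality rearranges to ours. The saving over that stripped form is small: by counting whole revenues, we need no truncated gains and no identification with benefits.

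The earlier proofs are already short, so the simplification is modest in absolute length. We claim no new inequality, and a count this elementary may have been noticed before.

## VI. Conclusion

We proved the greedy guarantee for ad selection at full strength by counting $k$ terms in each context: one is at least the revenue of the optimal set, and the others are at least the current revenue. The count yields the classical recurrence, applies equally to fractional solutions, and is exact on worst-case instances.

## References

[1] Niv Buchbinder, Moran Feldman, Joseph Naor, and Roy Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

[2] Deeparnab Chakrabarty and Luc Cote. A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808, 2023.

[3] Gérard Cornuéjols, Marshall L. Fisher, and George L. Nemhauser. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8):789–810, 1977.

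[4] Michael Dinitz. Max coverage, k-center. Lecture notes for *Approximation Algorithms*, Johns Hopkins University, 2019.

[5] Uriel Feige, Vahab S. Mirrokni, and Jan Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

[6] Michaela Götz and Suman Nath. Privacy-aware personalization for mobile advertising. Technical Report MSR-TR-2011-92, Microsoft Research, 2011. A later version, by Michaela Hardt and Suman Nath, appeared in *CCS*, 2012.

[7] Dorit S. Hochbaum and Anu Pathria. Analysis of the greedy approach in problems of maximum k-coverage. *Naval Research Logistics*, 45(6):615–627, 1998.

[8] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

[9] Neal E. Young. MaxCoverageByGreedy. Course notes for CS 260, University of California, Riverside, 2004.
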